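# A Tight Conditional Lower Bound for Massively Parallel PIVOT and Randomized Greedy MIS

Claude

*Autonomous unpublished manuscript*

## Abstract

PIVOT is a basic algorithm for correlation clustering. Its cluster centers form the greedy maximal independent set (MIS) of a random vertex order. On graphs of arboricity $\lambda$, Cambus, Choo, Miikonen and Uitto discard the high-degree vertices and run PIVOT in $O(\log\lambda\cdot\mathrm{poly}(\log\log n))$ rounds of Massively Parallel Computation (MPC) with strongly sublinear memory. We study how far this can be improved.

Suppose that $\log\lambda=\omega(\sqrt{\log n})$. Our main result is an unconditional construction of $n$-vertex graphs, of maximum degree at most $\lambda$, on which PIVOT carries out $\Omega(\log\lambda/\sqrt{\log n})$ consecutive steps of an arbitrary word-RAM program. Simulating PIVOT in $o(\log\lambda/\sqrt{\log n})$ rounds would therefore let MPC speed up *every* word-RAM program by an unbounded factor. Under the weak Karchmer–Raz–Wigderson conjecture, the construction also shows that circuits for PIVOT need depth $\Omega(\log\lambda\cdot\sqrt{\log n})$.

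Both bounds are tight for $\lambda=n^{\Omega(1)}$. Depth $O(\log^{3/2}n)$ suffices, and so do $O(\sqrt{\log n})$ rounds if each vertex is given its own machine.

## 1 Introduction

In correlation clustering, each pair of objects is labeled similar or dissimilar, and we seek a partition that contradicts as few labels as possible. We represent an instance by the graph $G=(V,E)$ of similar pairs.

The PIVOT algorithm of Ailon, Charikar and Newman [1] gives a 3-approximation in expectation. It orders the vertices uniformly at random and computes the *greedy MIS*, which contains a vertex exactly when it contains none of that vertex's earlier neighbors. Each vertex then joins the cluster of its *pivot*, the earliest MIS vertex in its closed neighborhood.

Cambus, Choo, Miikonen and Uitto (CCMU) [5] compute this MIS in $O(\log\Delta\cdot\mathrm{poly}(\log\log n))$ MPC rounds on graphs of maximum degree $\Delta$. They also reduce clustering with arboricity $\lambda$ to the case $\Delta=O(\lambda)$. Their Question 2 asks whether the MIS can be found in as few as $O(\sqrt{\log\Delta}+\log\log n)$ rounds.

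One might hope for much more, since a random order removes the long dependency chains that make greedy algorithms sequential. We show that PIVOT can still execute a substantial piece of any sequential program. Unless all such programs can be sped up, the square root in the question of CCMU cannot be replaced by a smaller power.

### 1.1 Computational model

**Model 1 (Strongly sublinear MPC).** There are polynomially many machines, each with $\widetilde O(n^\delta)$ words of memory for a constant $0<\delta<1$. In a round, each machine computes arbitrarily on its data, and then sends and receives messages that fit in its memory.

Lower bounds in this model apply to both memory regimes of CCMU, with any polynomial global memory. Sorting, broadcasting and aggregation take $O(1)$ rounds [13].

Roughgarden, Vassilvitskii and Wang [20] showed that a superconstant lower bound in this model for a problem in $\mathsf P$ would separate $\mathsf P$ from $\mathsf{NC}^1$. We therefore need an assumption, and we consider two separately.

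A *word-RAM program* is a fixed program with constantly many $w$-bit registers and $N=2^w$ memory cells of $w$ bits. It can load, store, branch and apply word operations that have circuits of depth $O(\log w)$. These include addition, multiplication, shifts, comparisons and bitwise operations. To *simulate* the program is to compute its state after $N$ steps from any given initial state, with probability at least $2/3$. MPC can do this in $O(N)$ rounds.

**Hypothesis 2 (No universal speedup).** For all constants $\gamma<1$ and $c$, some word-RAM program cannot be simulated in $o(N)$ rounds by $N^c$ machines with $N^\gamma$ words each.

This is a version of the "best-possible hardness" studied by Chung, Ho and Sun [6]. They prove it relative to a random oracle, up to polylogarithmic factors. Such factors matter here, so Proposition 21 adapts their argument to lose only a constant.

The second assumption concerns circuits of fan-in two. For Boolean functions $f$ on $m$ bits and $g$ on $w$ bits, let $(f\diamond g)(x_1,\dots,x_m)=f(g(x_1),\dots,g(x_m))$.

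**Conjecture 3 (Weak KRW conjecture [16, 18]).** There are constants $\alpha>0$ and $C$ such that, for every non-constant $f$ on $m$ bits and every large $w$, some $g$ on $w$ bits satisfies
$$\mathrm{depth}(f\diamond g)\ge \mathrm{depth}(f)+\alpha w-C\log(mw).$$

Meir [18, Conjecture 1.2] states this with $\alpha=1$. The recent counterexample of Karchmer and Karchmer [15] concerns a stronger form, in which $g$ cannot be chosen.

### 1.2 Our contributions

Our lower bounds do not require an algorithm to follow a given order, or even to sample from the right distribution.

**Definition 4 (Imitator).** A randomized algorithm *imitates PIVOT* on a graph if, for every vertex $z$, it makes $z$ a singleton cluster with a probability within $1/4$ of PIVOT's. It *imitates greedy MIS* if the same holds for the event that $z$ is selected. An *imitator* for a class of graphs does one of these two things throughout the class.

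Let $\lambda=\lambda(n)\le n$ satisfy $\log\lambda=\omega(\sqrt{\log n})$. Consider imitators for $n$-vertex graphs of maximum degree at most $\lambda$. All these graphs have arboricity at most $\lambda$.

1. We show unconditionally that PIVOT evaluates circuits with adaptive table lookups (Theorem 15). Each successive lookup into a table of size $N$ multiplies the required degree by only $2^{O(\sqrt{\log N})}$.
2. Under Hypothesis 2, no imitator in Model 1 takes $o(\log\lambda/\sqrt{\log n})$ rounds (Corollary 18). This holds for every $\delta<1$ and needs no component stability assumption.
3. Under Conjecture 3, imitating circuits need depth $\Omega(\log\lambda\cdot\sqrt{\log n})$ (Theorem 19). This gives the same round lower bound for MPC algorithms whose rounds have logarithmic circuit depth.
4. Neither bound can be raised when $\lambda=n^{\Omega(1)}$ (Theorem 24). The matching MPC algorithm uses global memory $\widetilde O(|E|+n^{1+\delta})$.

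In particular, Hypothesis 2 rules out $(\log\lambda)^{1/2-\varepsilon}\cdot\mathrm{poly}(\log\log n)$ rounds for the clustering computed by CCMU. It also rules out $o(\sqrt{\log\Delta})+o(\sqrt{\log n})$ rounds for randomized greedy MIS.

These results concern PIVOT's output and do not apply to arbitrary good clusterings. Indeed, BCMT [3] obtain a $(3+\varepsilon)$-approximation in $O(1/\varepsilon)$ rounds.

### 1.3 Outline and notation

Section 2 explains the ideas. Sections 3 and 4 give the construction, Section 5 derives the lower bounds, and Section 6 proves tightness. Section 7 lists open questions. The random oracle proof is in Appendix A.

Logarithms are binary unless written $\ln$. In Sections 3 and 4, each vertex has an independent exponential *clock* of rate 1, and vertices are ordered by their clocks. This order is uniform. We write $\mathrm{MIS}(G)$ for the resulting greedy MIS.

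### 1.4 Further related work

Cook [7] showed that greedy MIS is $\mathsf P$-complete for a worst-case order. For a random order, Blelloch, Fineman and Shun [4] proved that the natural parallel process takes $O(\log^2n)$ rounds, and Fischer and Noever [10] obtained the tight bound $\Theta(\log n)$. Khoury and Schild [17] proved an $\Omega(\log n/\log\log n)$ lower bound for any MIS in the LOCAL model. These lower bounds do not carry over to MPC, where distant vertices can communicate.

For an arbitrary MIS in MPC, Ghaffari and Uitto [12] gave an $\widetilde O(\sqrt{\log n})$-round algorithm, where the tilde hides $\log\log n$ factors. The strongest published lower bound that we know for memory $n^\delta$ is $\Omega(\log\log n)$, due to Ghaffari, Kuhn and Uitto [11] and refined by Czumaj, Davies and Parter [9]. It assumes the one-versus-two-cycles conjecture and component stability. Our bound is exponentially larger, but it concerns the greedy MIS and uses different assumptions.

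## 2 Techniques

### 2.1 Gates from cliques

The first clock in a clique of $u$ vertices rings at a time near $1/u$. Cliques of geometrically decreasing size thus tend to act in a prescribed order, as in the lower bound of Fischer and Noever [10]. We let the first selected vertex of a clique announce a bit, by deleting the vertices of later cliques that assumed the opposite bit.

Each such gate fails with a small constant probability, which we control by von Neumann's majority method [21]. A layer of gates then costs a constant factor in degree. This yields circuits of depth $\Theta(\log\lambda)$, but MPC evaluates those in constantly many rounds.

### 2.2 Switches and lookups

The extra power comes from a *switch*, which uses $s$ control bits to choose among $2^s$ data bits. The controls must arrive earlier than the output by a factor $2^{O(s)}$. They then delete almost the whole switch, so the data only needs to be earlier by a constant factor. A chain of $s$ switches receives all its controls in parallel. It consumes $s^2$ address bits at a total cost of $2^{O(s)}$, which explains the square root.

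The obstacle is fan-out. A table of size $N$ needs about $N$ switches, and each needs its own copy of some address bits. Since edges are undirected, a clique with too many readers is destroyed by those that ring early. Copying the address gradually would cost a factor $N^{\Omega(1)}$.

We therefore keep *every* bit in about $N$ copies throughout. A network of switches then shifts the whole table by the address, so that different positions receive different entries. To make all of them useful, we store the table as a low-degree polynomial. Each position can then recover the desired entry by summing along a line.

This decoding identity goes back to Beaver and Feigenbaum [2]. Our use of it is close to the batch codes of IKOS [14] and the tree evaluation algorithm of Cook and Mertz [8].

**Theorem 5 (Simulation (Informal)).** Consider $h$ layers of lookups into tables of size $N$, separated by Boolean circuits of depth $O(\sqrt{\log N})$. PIVOT evaluates them, with probability $0.98$, on a graph of maximum degree at most $\Delta=2^{O(h\sqrt{\log N})}$ with at most $N^{1+o(1)}\Delta$ vertices.

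## 3 Computing with a random order

Fix a finite set $Y$ and an integer $s\ge1$. An *array* is a function $Y\to\{0,1\}$.

**Definition 6 (Expressions).** Expressions are trees built by the following rules. We use the same symbol for an expression and for the array that is its value.

- **Input.** Any array is an expression of cost $0$.
- **Gate.** Take expressions $A_1,A_2$, permutations $\sigma_1,\sigma_2$ of $Y$ and a function $g:\{0,1\}^2\to\{0,1\}$. The expression $y\mapsto g(A_1(\sigma_1y),A_2(\sigma_2y))$ has cost $1+\max_i\mathrm{cost}(A_i)$.
- **Switch.** Take an expression $A$, permutations $\sigma_a$ of $Y$ for $a\in\{0,1\}^s$, and expressions $C_1,\dots,C_s$ whose values are *constant* arrays. Let $c\in\{0,1\}^s$ list these constants. The expression $y\mapsto A(\sigma_cy)$ has cost
$$\max\{1+\mathrm{cost}(A),\ s+\max_i\mathrm{cost}(C_i)\}.$$

**Definition 7 (Gadgets).** A *gadget* for an array $A$ is a graph $H$ with disjoint cliques $P_y$, for $y\in Y$, called *ports*. Every port vertex is labeled by a bit.

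- Port $P_y$ *fires by $\tau$* in a graph if that graph's greedy MIS contains a vertex of $P_y$ with label $A(y)$ and clock at most $\tau$.
- A set $Z$ of port vertices is *admissible for $(y,\tau)$* if it contains no vertex of $P_y$ with clock at most $\tau$.
- Port $P_y$ is *$\tau$-sound* if it fires by $\tau$ in $H-Z$ for every such $Z$.

We call $H$ a *$(\tau,\varepsilon)$-gadget* if each port is $\tau$-sound with probability at least $1-\varepsilon$. Its *weight* is $W(H)=\max\{|V(H)|/|Y|,\ \Delta(H)+1\}$.

Soundness depends only on the clocks inside $H$. The quantifier over $Z$ protects a port against arbitrary interference at the other ports.

**Lemma 8 (Embedding).** Let a gadget $H$ be an induced subgraph of $G$, with only its port vertices having neighbors outside $H$. Suppose that $P_y$ is $\tau$-sound, and that no vertex of $\mathrm{MIS}(G)\setminus V(H)$ with clock at most $\tau$ has a neighbor in $P_y$. Then $P_y$ fires by $\tau$ in $G$.

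*Proof.* Let $Z$ consist of the vertices of $H$ with an earlier neighbor in $\mathrm{MIS}(G)\setminus V(H)$. This set is admissible and disjoint from $\mathrm{MIS}(G)$. A vertex of $H-Z$ lies in $\mathrm{MIS}(G)$ exactly when none of its earlier neighbors in $H-Z$ does. Induction along the order gives $\mathrm{MIS}(G)\cap V(H)=\mathrm{MIS}(H-Z)$. ∎

We build a new gadget $H$ from disjoint gadgets $H_i$ by adding cliques $Q_y$, which become the only ports of $H$. Each $Q_y$ is divided into *cases* of $u$ vertices, and each case has a label. When a case *requires* an old port to show the bit $b$, we join all its vertices to the vertices labeled $1-b$ in that port.

In our constructions, each case has one requirement in each $H_i$. Each old port is also mentioned by at most as many cases as one new port contains. Hence
$$W(H)\le |Q_y|+\sum_iW(H_i).\tag{1}$$

**Lemma 9 (Truth tables).** Let $H_1,\dots,H_k$ be gadgets for $A_1,\dots,A_k$. Take permutations $\sigma_i$ of $Y$, a function $g:\{0,1\}^k\to\{0,1\}$ and $\tau,\eta\in(0,1]$. Put
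$$u=\lceil(k+\ln(1/\eta))/\tau\rceil,\qquad \tau'=\eta/(2^ku).$$
Give $Q_y$ one case for each $x\in\{0,1\}^k$, with label $g(x)$, which requires port $\sigma_iy$ of $H_i$ to show $x_i$ for every $i$.

For each $y$, the following holds with probability at least $1-2\eta$. For every $Z$ admissible for $(y,\tau)$, the set $\mathrm{MIS}(H-Z)$ contains a vertex of $Q_y$ with clock at most $\tau$. Its case satisfies $x_i=A_i(\sigma_iy)$ whenever port $\sigma_iy$ of $H_i$ is $\tau'$-sound.

*Proof.* Some clock in $Q_y$ is at most $\tau'$ with probability at most $2^ku\tau'=\eta$. Some case of $Q_y$ has all its clocks above $\tau$ with probability at most $2^ke^{-u\tau}\le\eta$. Assume that neither happens, and work in $H-Z$.

All outside neighbors of port $\sigma_iy$ of $H_i$ lie in $Q_y$. If this port is sound, it fires by Lemma 8. Thus any MIS vertex of $Q_y$ lies in a case that agrees with all the sound ports.

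Each old port contains at most one MIS vertex, so some case of $Q_y$ has no MIS neighbor in the old ports. That case contains a vertex $v$ with clock at most $\tau$, and $v\notin Z$. Either $v$ is in the MIS, or it has an earlier MIS neighbor, which must lie in $Q_y$. ∎

A *scheme of price $p\ge1$* for $A$ provides, for every $\tau\in(0,1]$, a $(\tau,1/25)$-gadget for $A$ of weight at most $p/\tau$.

**Lemma 10 (Amplification).** For all $\tau\in(0,1]$ and $0<\varepsilon\le1/100$, a scheme of price $p$ yields a $(\tau,\varepsilon)$-gadget of weight at most $p\,\varepsilon^{-O(1)}/\tau$.

*Proof.* Put $\eta=\varepsilon/3$, and let $k$ be the least odd integer with $(2/5)^k\le\eta$. Apply Lemma 9 to $k$ disjoint copies of the $(\tau',1/25)$-gadget, with the majority function and identity permutations.

The $k$ soundness events at position $y$ are independent. At least half of them fail with probability at most $2^k25^{-k/2}\le\eta$. The total error is therefore at most $3\eta$. By (1), the weight is at most $(1+kp)/\tau'$, and $k=O(\log(1/\varepsilon))$ gives the claimed bound. ∎

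The key point of the next lemma is that the coefficient of $p_0$ does not depend on $s$.

**Lemma 11 (Switches).** In a switch, suppose that $A$ has a scheme of price $p_0$ and that each $C_i$ has a scheme of price $p$. These yield a scheme of price $O(p_0)+2^{O(s)}p$ for the switch, with absolute implied constants.

*Proof.* Given $\tau$, put
$$u=\lceil5/\tau\rceil,\qquad \tau'=\frac1{200u},\qquad \tau''=\frac1{400\cdot4^su}.$$
By Lemma 10, take a $(\tau',1/100)$-gadget $H_0$ for $A$, and a $(\tau'',1/(200s2^s))$-gadget $H_i$ for each $C_i$.

Give $Q_y$ one case $(a,b)$ for each $a\in\{0,1\}^s$ and $b\in\{0,1\}$. This case has label $b$. It requires port $y$ of $H_i$ to show $a_i$ for $1\le i\le s$, and port $\sigma_ay$ of $H_0$ to show $b$. The weight bound follows from (1) and $u\le6/\tau$.

Fix $y$, and put $x=\sigma_cy$ and $y_a=\sigma_a^{-1}x$, so that $y_c=y$. The outside neighbors of port $x$ of $H_0$ lie in the cases $(a,0)$ and $(a,1)$ of $Q_{y_a}$, over all $a$. Consider four events.

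1. For all $a$, port $y_a$ is $\tau''$-sound in each of $H_1,\dots,H_s$, and all clocks in $Q_{y_a}$ exceed $\tau''$.
2. Port $x$ of $H_0$ is $\tau'$-sound.
3. All clocks in the cases $(c,0)$ and $(c,1)$ of $Q_y$ exceed $\tau'$.
4. The case $(c,A(x))$ of $Q_y$ contains a clock of at most $\tau$.

The first fails with probability at most $1/200+2^s\cdot2^{s+1}u\tau''=1/100$. The others fail with probabilities at most $1/100$, $2u\tau'=1/100$ and $e^{-5}<1/100$. Assume that all four hold, and work in $H-Z$ for a set $Z$ admissible for $(y,\tau)$.

By the first event and Lemma 8, all control ports at the positions $y_a$ fire. The control arrays are constant, so they show $c$ at each of these positions. Thus, in every $Q_{y_a}$, only the cases $(c,0)$ and $(c,1)$ can meet the MIS.

Consequently, every outside MIS neighbor of port $x$ of $H_0$ lies in case $(c,0)$ or $(c,1)$ of $Q_y$. By the second and third events and Lemma 8, this port fires with label $A(x)$.

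Now only the case $(c,A(x))$ of $Q_y$ can meet the MIS. It has no MIS neighbor in the old ports, because each port it reads is a clique that has fired with the required label. By the fourth event, its earliest vertex has clock at most $\tau$ and so avoids $Z$. That vertex joins the MIS. Hence $Q_y$ is $\tau$-sound. ∎

**Lemma 12 (From expressions to graphs).** There is an absolute constant $K$ such that every expression of cost $d$ has a scheme of price $6K^d$. The vertex sets of its gadgets do not depend on the input arrays, and each adjacency or label depends on at most one input entry.

*Proof.* For an input $A$, take disjoint cliques $P_y$ of size $\lceil5/\tau\rceil$, and label all of $P_y$ by $A(y)$. A port is sound if it contains a clock of at most $\tau$. This gives price $6$.

For a gate, amplify both children to error $1/100$ and apply Lemma 9 with $\eta=1/100$. The error is at most $1/25$, and the price is at most a constant times the larger price of the children.

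For a switch, Lemma 11 gives price at most $\max\{Kp_0,K^sp\}$ when $K$ is large enough. Induction now gives the stated price. The construction consults the inputs only to label the ports at the leaves, which proves the last claim. ∎

## 4 Table lookups in bounded degree graphs

From now on, $s=\lceil\sqrt w\rceil$.

**Definition 13 (Lookup circuits).** A *lookup circuit* of address length $w$ takes as inputs some bits and some tables $T:\{0,1\}^w\to\{0,1\}$, and has one output bit. It may use binary Boolean gates, of delay $1$, and lookup gates, of delay $s$. A lookup gate belongs to a table $T$ and maps its $w$ input wires $a$ to $T(a)$. The *delay* of the circuit is the largest total delay along a path.

Let $\mathbb F$ be the field with $2^\ell$ elements, where $\ell=s+\lceil\log s\rceil+1\le2s$. Take $Y=\mathbb F^s$, so that $|Y|=2^{(1+o(1))w}$. Identify $\{0,1\}^s$ with a subset $\Lambda\subseteq\mathbb F$. After padding with zeros, an address is a point of $\Lambda^s$.

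Extend each table $T$ by zero to the rest of $\Lambda^s$. Let $\widetilde T:\mathbb F^s\to\mathbb F$ be its interpolating polynomial of degree below $2^s$ in each variable. Fix an $\mathbb F_2$-linear map $\varphi:\mathbb F\to\mathbb F_2$ with $\varphi(1)=1$. The *encoding* of $T$ is the array $\widehat T=\varphi\circ\widetilde T$. By linearity, each of its entries is the parity of a fixed set of entries of $T$.

**Lemma 14.** For every lookup circuit of delay $D$, there is an expression of cost at most $4D$ whose value at every position is the circuit's output. Its shape depends only on the circuit. Its inputs are the encoded tables and constant arrays holding the input bits or fixed bits.

*Proof.* We represent each wire by a constant array, unfolding the circuit into a tree. A Boolean gate adds $1$ to the cost. Consider a lookup $T(a)$ whose address bits have expressions of cost at most $d$.

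For any $y\in Y$, the polynomial $\mu\mapsto\widetilde T(a+\mu y)$ has degree at most $s(2^s-1)<|\mathbb F|-1$. Its values therefore sum to zero over $\mathbb F$. Separating the term $\mu=0$ and applying $\varphi$ gives
$$T(a)=\bigoplus_{\mu\in\mathbb F\setminus\{0\}}\widehat T(a+\mu y)\qquad\text{for all }y\in Y.\tag{2}$$

Apply $s$ switches in succession to $\widehat T$. The $i$-th is controlled by the $s$ bits of $a_i\in\Lambda$ and translates the $i$-th coordinate by $a_i$. After $j$ switches, the cost is at most $d+s+j-1$. Hence the array $B(y)=\widehat T(a+y)$ has cost at most $d+2s$.

For $\mu\ne0$, the map $y\mapsto\mu y$ permutes $Y$. A balanced tree of gates thus computes $\bigoplus_{\mu\ne0}B(\mu y)$ at an additional cost of at most $\ell\le2s$. By (2), this is the constant array $T(a)$. ∎

**Theorem 15 (Simulation).** There is an absolute constant $\kappa\ge1$ with the following property. For every lookup circuit of address length $w$ and delay $D\ge1$, there are a vertex set $V$, a vertex $z\in V$, and a graph on $V$ for each input, such that:

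1. $|V|\le2^{(1+o(1))w+\kappa D}$, and the maximum degree is at most $2^{\kappa D}$.
2. Each adjacency is a fixed function of at most one input bit or one entry of an encoded table.
3. If the output is $0$, then with probability at least $0.98$ the vertex $z$ is in the greedy MIS and is a singleton cluster of PIVOT. If the output is $1$, then with probability at least $0.98$ it is neither.

*Proof.* Lemmas 14, 12 and 10 give a $(1/100,1/100)$-gadget of weight $O(K^{4D})$ for the output. Choose one port and join a new vertex $z$ to its vertices labeled $1$. The first two claims follow.

With probability at least $0.98$, this port is sound and the clock of $z$ exceeds $1/100$. By Lemma 8, a correctly labeled vertex $v$ of the port then joins the MIS before $z$ is processed.

If its label is $1$, then $z$ is not in the MIS and shares a cluster with its pivot. If its label is $0$, then $v$ is adjacent to every neighbor of $z$, but not to $z$. So $z$ joins the MIS, and all its neighbors have earlier pivots. ∎

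## 5 Lower bounds in bounded arboricity graphs

Throughout this section, $\lambda=\lambda(n)\le n$ and
$$\rho(n)=\frac{\log\lambda}{\sqrt{\log n}}\longrightarrow\infty.$$
Imitators only need to work on $n$-vertex graphs of maximum degree at most $\lambda$.

**Lemma 16.** Fix $\theta\in(0,1]$, and put
$$w=\left\lfloor\frac{\log n}{1+\theta}\right\rfloor,\qquad h=\left\lfloor\frac{\theta\log\lambda}{12\kappa s}\right\rfloor.$$
For large $n$, we have $h=\Theta(\rho(n))$ and $h\le\sqrt w$. Moreover, one call to an imitator evaluates any lookup circuit of address length $w$ and delay at most $2sh$, with success probability at least $0.73$.

*Proof.* Since $\log\lambda\le\log n\le3w$, we have $2\kappa sh\le\min\{\log\lambda,\theta w/2\}$. The claims about $h$ follow from this and its definition.

The graph of Theorem 15 has maximum degree at most $\lambda$, and at most $2^{(1+\theta/2+o(1))w}\le n/2$ vertices. Pad it with isolated vertices and read the imitator's output at $z$. The answer is correct with probability at least $0.98-1/4$. ∎

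**Theorem 17 (Universal speedup).** Suppose that an imitator runs in $R(n)\ge1$ rounds in Model 1. Then there are constants $\theta>0$, $\gamma<1$ and $c$ such that every word-RAM program can be simulated in
$$O\big(N\cdot R(n)/\rho(n)\big)\ \text{ rounds},\qquad\text{where } n=\lceil N^{1+\theta}\rceil,$$
by $N^c$ machines with $N^\gamma$ words each.

*Proof.* Choose $\theta\in(0,1]$ and $\gamma$ with $(1+\theta)\delta<\gamma<1$. The value $w$ in Lemma 16 is then $\log N$. We simulate the program in batches of $h$ steps.

**A circuit for one batch.** View the memory at the start of the batch as $w$ tables, one for each bit position. Between steps, the wires of the circuit hold the registers, the program counter and a log of the writes made in this batch.

To execute a step, the circuit selects the address to be read and looks it up in all $w$ tables in parallel. It compares the address with the at most $h$ logged addresses and takes the latest matching value, if there is one. It then updates the registers, the counter and the log.

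A step has delay $s+O(\log w)$, which is at most $2s$ for large $N$. Thus each of the $O(hw)$ bits describing the final registers, counter and log has a lookup circuit of delay at most $2sh$.

**MPC implementation.** The encoded tables consist of polynomially many parities, so aggregation computes them in $O(1)$ rounds. By part 2 of Theorem 15, another $O(1)$ rounds produce the graph for each output bit.

Run $O(\log N)$ independent copies of the imitator on each graph, all in parallel, and take majorities. By Lemma 16, all bits are correct with probability at least $1-N^{-3}$. Finally, apply the logged writes to the memory.

Each batch takes $R(n)+O(1)$ rounds, and there are $\lceil N/h\rceil$ batches. A union bound gives correctness. The imitator's local memory is $\widetilde O(n^\delta)\le N^\gamma$. The number of machines is polynomial in $N$, with an exponent that does not depend on the program. ∎

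**Corollary 18.** Under Hypothesis 2, no imitator in Model 1 runs in $o(\log\lambda/\sqrt{\log n})$ rounds.

*Proof.* Otherwise, Theorem 17 simulates every program in $o(N)$ rounds with the same $\gamma$ and $c$. ∎

**Theorem 19 (Circuit depth).** Under Conjecture 3, every randomized circuit of fan-in two that is an imitator, given the adjacency matrix, has depth $\Omega(\log\lambda\cdot\sqrt{\log n})$.

*Proof.* Take $w$ and $h$ from Lemma 16 with $\theta=1$. Let $f_0$ be the identity on one bit. Use the conjecture to choose $f_i=f_{i-1}\diamond g_i$ for $i=1,\dots,h$. Since $f_i$ has $w^i$ inputs and $i\le\sqrt w$,
$$\mathrm{depth}(f_i)\ge\alpha iw-Ci^2\log w\ge\alpha iw/2$$
for large $w$. In particular, each $f_i$ is non-constant, so the iteration can continue.

A tree of lookups into the tables $g_1,\dots,g_h$ computes $f_h$ with delay $sh$. These tables are fixed, so each adjacency in Theorem 15 is a constant or a literal in the inputs of $f_h$. An imitator of depth $d$ therefore computes $f_h$ in depth $d+O(1)$, with success probability at least $0.73$ on each input.

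The majority of $O(w^h)$ independent copies has error below $2^{-w^h}$. Some choice of the random bits is then correct on all inputs. The majority adds depth $O(h\log w)$, so
$$d\ge\alpha hw/2-O(h\log w)=\Omega(\log\lambda\cdot\sqrt{\log n}).\qquad∎$$

Under Conjecture 3, an imitator therefore needs $\Omega(\rho(n))$ MPC rounds if each round, including input and output, can be computed by a circuit of depth $O(\log n)$.

**Remark 20 (Discarding high degrees does not help).** If $\lambda\le n/4$, we may replace $2\lambda$ padding vertices by a clique. The arboricity becomes exactly $\lambda$, the distribution at $z$ is unchanged, and all degrees are below $2\lambda$. CCMU discard only vertices of degree above $12\lambda$. Their algorithm thus equals PIVOT on these graphs, and both lower bounds apply to it.

We close the section with evidence for Hypothesis 2. Let $N=2^w$ and $B=\{0,1\}^{rw}$. Take independent, uniformly random functions $M:\{0,1\}^w\to B$ and $\Phi:\{0,\dots,N-1\}\times B\times B\to B$. Starting from $x_0=0$, let $a_i$ be the first $w$ bits of $x_i$, and put
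$$q_i=(i,x_i,M(a_i)),\qquad x_{i+1}=\Phi(q_i).$$
This is essentially the Line function of Chung, Ho and Sun [6]. For constant $r$, a RAM with an instruction for $\Phi$ computes $x_N$ using $O(N)$ steps and cells.

**Proposition 21.** For all constants $\gamma<1$ and $c\ge1$, there are constants $r,k$ with the following property. Consider an MPC algorithm with input $M$ and with $N^c$ machines of $N^\gamma$ words. Suppose that each machine makes at most $N^c$ queries to $\Phi$ per round. If the algorithm uses fewer than $N/k$ rounds, it outputs $x_N$ with probability $o(1)$.

The proof is in Appendix A.

## 6 A matching upper bound

We now check that the lower bounds are tight for $\lambda=n^{\Omega(1)}$. The algorithm combines sparsification and graph exponentiation, following Ghaffari and Uitto [12]. It also uses pipelining, a direction suggested by CCMU.

Write $\mathrm{rk}(v)$ for the position of $v$ in the order and $\mathrm{piv}(v)$ for its pivot. A pair $(x,y)$ is a *query arc* if $y$ is an earlier neighbor of $x$ and $\mathrm{rk}(y)\le\mathrm{rk}(\mathrm{piv}(x))$. A *query path* is a directed path of query arcs.

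**Theorem 22 (Mitrović and Sheu [19, Theorem 3.1]).** There is an absolute constant $C_0$ such that, in every $n$-vertex graph, all query paths have at most $C_0\log n$ vertices with probability at least $1-n^{-5}$.

We also need a standard degree reduction argument (compare [4]). Call $v$ *alive after step $t$* if $\mathrm{rk}(\mathrm{piv}(v))>t$.

**Lemma 23.** With probability at least $1-n^{-5}$, the following holds for all integers $1\le t<t'\le n$. Every vertex alive after step $t$ has at most $8(t'/t)\ln n$ neighbors of rank at most $t'$ that are alive after step $t$.

*Proof.* Fix a vertex $x$ and $t,t'$, and put $d=8(t'/t)\ln n$. Condition on the set $X$ of the first $t'$ vertices, and reveal their order. While $x$ is alive and has more than $d$ alive neighbors in $X$, each step kills it with probability at least $d/t'$. The claim thus fails with probability at most $(1-d/t')^t\le n^{-8}$. Take a union bound. ∎

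**Theorem 24.** Fix $\delta\in(0,1)$. Given any graph and a uniformly random order, the greedy MIS and the PIVOT clustering can be computed with probability $1-O(n^{-5})$:

1. in $O(\sqrt{\log n})$ rounds of Model 1, with global memory $\widetilde O(|E|+n^{1+\delta})$;
2. by circuits of polynomial size and depth $O(\log^{3/2}n)$.

*Proof.* Assume that $n$ is large, and put $\beta=\lceil\sqrt{\log n}\rceil$. Let $L=2^J$ be the largest power of two with $\beta L\le(\delta/4)\log n$. For $0\le k\le J$, put $d_k=2^{(k+2)\beta}$.

**Algorithm.** Let $U_i$ be the set of vertices remaining at the start of iteration $i$, with $U_i=V$ for $i\le1$. In the digraph $G_i^k$ on $U_i$, each vertex points to its first $d_k$ earlier neighbors in $U_i$, or to all of them if there are fewer.

Let $\mathcal P_i^J$ consist of the paths with at most one arc in $G_i^J$. For $k<J$, let $\mathcal P_i^k$ consist of the paths of $G_i^k$ that are concatenations of two members of $\mathcal P_{i-1}^{k+1}$. The sets with $i\le1$ do not depend on $i$, and $O(J)$ preliminary steps compute them.

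Iteration $i\ge1$ computes all the sets $\mathcal P_i^k$. It then labels paths of $\mathcal P_i^0$, longest first. A path $P$ ending at $x$ is labeled:

- *out*, if some one-arc extension of $P$ in $\mathcal P_i^0$ is labeled *in*;
- *in*, if for every earlier neighbor $y\in U_i$ of $x$, the extension $Py$ belongs to $\mathcal P_i^0$ and is labeled *out*.

Other paths stay unlabeled. Every vertex whose trivial path is labeled *in* is selected and removed with its neighbors. At the end, each vertex finds its pivot by taking a minimum.

**Correctness.** By induction on iterations and labels, *in* implies that $x$ is in the MIS, and *out* implies that it is not. Here we use that a neighbor of $x$ outside $U_i$ cannot be in the MIS, since $x$ would have been removed with it. For the same reason, $x\in U_i$ implies $\mathrm{piv}(x)\in U_i$.

Suppose that $v\in U_i$ is in the MIS and that all query paths from $v$ inside $U_i$ belong to $\mathcal P_i^0$. Then all these paths receive labels, longest first. Indeed, an MIS endpoint has query arcs to all its earlier neighbors, and any other endpoint has a query arc to its pivot. Thus $v$ is selected.

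**Number of iterations.** Assume the conclusions of Theorem 22 and Lemma 23. Let $v\in U_{i+1}$ be an MIS vertex, where $i\ge1$. Some query path $P$ from $v$ inside $U_i$ is missing from $\mathcal P_i^0$. There are two cases.

(a) *$P$ has more than $L$ arcs.* Let $v'\in U_i$ be the pivot of its last vertex. A query path with more than $L$ arcs leads from $v$ to $v'$.

(b) *$P$ has at most $L$ arcs.* If $P$ lay in $G_{i-k}^k$ for every $k$, repeated halving would show that $P\in\mathcal P_i^0$. So some arc $(x,y)$ of $P$ is missing from some $G_{i-k}^k$. Then $x$ has at least $d_k$ neighbors in $U_{i-k}$ that precede $y$.

Put $t'=\mathrm{rk}(y)>d_k$ and $t=\lfloor t'/2^{(k+1)\beta}\rfloor\ge1$. The vertex $x$ is alive after step $t$, and
$$8(t'/t)\ln n\le16\cdot2^{(k+1)\beta}\ln n<d_k.$$
By Lemma 23, one of those neighbors, say $z$, has a pivot $v'$ of rank at most $t$. We have $v'\in U_{i-k}$, and $(x,z)$ is a query arc. So a query path leads from $v$ to $v'$, and $\mathrm{rk}(v')\le\mathrm{rk}(v)/2^{(k+1)\beta}$.

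If $U_{I+1}$ is nonempty, it contains an MIS vertex. Starting there, pass repeatedly from $v$ to $v'$ until the index of $U$ is at most $1$. The pieces form one query path.

Case (a) lowers the index by $1$ and occurs at most $C_0\log n/L$ times. Case (b) lowers the index by $k+1$ and the logarithm of the rank by at least $(k+1)\beta$. Therefore
$$I\le\frac{C_0\log n}{L}+\frac{\log n}{\beta}=O(\sqrt{\log n}).$$

**Implementation.** The number of paths of $\mathcal P_i^k$ starting at one vertex is at most
$$2d_k^{L/2^k}\le2\cdot2^{2\beta L}\le2n^{\delta/2}.$$
Hence there are at most $4n^\delta$ candidate concatenations for each vertex and each $k$. Sorting and broadcasting form and filter them in $O(1)$ rounds. They also attach to each path the number of earlier neighbors of its endpoint in $U_i$. One machine per starting vertex then computes the labels. This proves the first claim.

For circuits, these operations amount to comparing, counting and selecting in tables of polynomial size, which takes depth $O(\log n)$. Index each path of $\mathcal P_i^0$ by its starting vertex and its sequence of out-neighbor numbers. Labeling then takes $O(L)$ layers of AND and OR gates of fan-in $O(d_0)$. This has depth $O(L\beta)=O(\log n)$ with fan-in two. Summing over the iterations proves the second claim. ∎

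## 7 Conclusions and open questions

With polynomial global memory, $\sqrt{\log n}$ is the right order for the number of MPC rounds needed by PIVOT, unless every word-RAM program can be sped up. Under the weak KRW conjecture, the circuit depth of PIVOT is $\Theta(\log^{3/2}n)$.

**Question 1.** Does the same round lower bound follow from the one-versus-two-cycles conjecture?

Our construction reads tables that were encoded in advance. Pointer doubling reads tables produced during the computation, and we do not know how to encode those quickly enough.

**Question 2.** With near-linear global memory, does PIVOT need $\Omega(\sqrt{\log\lambda})$ rounds even when $\lambda=n^{o(1)}$?

Our bound allows any polynomial global memory, and it says nothing when $\log\lambda=O(\sqrt{\log n})$.

## A Deferred proofs

### A.1 Proof of Proposition 21

We follow the strategy of Chung, Ho and Sun [6]. We may assume $\gamma>0$ and fix the algorithm's random bits. Choose integers $k>(c+2)/(1-\gamma)$ and $r\ge(k+2)(2c+2)$. Regard the final answer $x$ as an extra query beginning with $(N,x)$. There are at most $Q=N^{2c+1}$ queries in total.

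**No step is skipped.** Fix an index $j<N$, a round $t$ and a machine $m$. List the queries of the earlier rounds, followed by those of $m$ in round $t$, and stop when $q_j$ first appears.

Condition on $M$ and on all values of $\Phi$ except $\Phi(q_j)$. The list is now fixed, while $x_{j+1}$ is uniform. So the list contains a query beginning with $(j+1,x_{j+1})$ with probability at most $Q/N^r$. Summed over the at most $N^{c+2}$ triples $(j,t,m)$, this is $o(1)$.

Outside this event, the points $q_j$ queried by the end of any round form a prefix $q_0,\dots,q_{i-1}$. If the next round extends the prefix by more than $k$, then one machine queries $q_i,\dots,q_{i+k}$ in that round. Their first occurrences come in this order, before it queries any later $q_j$. Call this a *sprint*. Without sprints, $q_{N-1}$ is never queried and the answer is wrong. It remains to show that sprints are unlikely.

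**A machine knows few entries of $M$.** Generate the experiment by sampling $M$, the values $x_1,\dots,x_N$ and an oracle $\Phi_0$ independently and uniformly. Obtain $\Phi_i$ from $\Phi_0$ by overwriting its values at $q_0,\dots,q_{i-1}$ with $x_1,\dots,x_i$, and put $\Phi=\Phi_N$.

The points $q_j$ have distinct first coordinates, so each $\Phi_i$ is uniform and independent of $M$. Also, $(M,\Phi_i)$ is independent of $x_{i+1},\dots,x_N$.

Fix $i,t,m$, a memory content $\sigma$, and strings $y_1,\dots,y_k$ of $(r-1)w$ bits. Run machine $m$ in round $t$ from $\sigma$, using $\Phi_i$ with the following changes. Choose $k$ query numbers and $k$ addresses. Answer the $j$-th chosen query, and its later repetitions, by the $j$-th address followed by $y_j$.

Let $\mathcal L$ contain the third coordinates of all queries in these runs, over all choices. Then
$$|\mathcal L|\le Q(QN)^k\le N^{r-2},$$
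and $\mathcal L$ is independent of $M$. Put $S=\lceil2N^\gamma\rceil$. The probability that $M(a)\in\mathcal L$ for at least $S$ addresses $a$ is at most $(N|\mathcal L|/N^r)^S\le N^{-S}$.

There are $N^{N^\gamma+O(1)}$ choices of $(i,t,m,\sigma,y_1,\dots,y_k)$. Hence, with probability $1-o(1)$, every such list covers fewer than $S$ addresses.

**Sprints are unlikely.** Fix $i,t,m$. Let $\sigma$ be the memory of $m$ at the start of round $t$ in the execution with oracle $\Phi_i$. Write $x_{i+j}=(a_{i+j},y_j)$ for $1\le j\le k$.

If $m$ sprints from $q_i$ in round $t$, then no earlier round queried a point at which $\Phi$ and $\Phi_i$ differ. So its true memory is $\sigma$, and its run up to the query $q_{i+k}$ is an initial part of one of the runs defining $\mathcal L$. Thus $M(a_{i+1}),\dots,M(a_{i+k})\in\mathcal L$.

Given $M$, $\Phi_i$ and $y_1,\dots,y_k$, the list is fixed and these $k$ addresses are independent and uniform. If the list covers fewer than $S$ addresses, it covers all $k$ of them with probability at most $(S/N)^k$. Summing over $i,t,m$ gives $O(N^{c+2-(1-\gamma)k})=o(1)$. ∎
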